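# A Successive Linear Relaxation Method for Lipschitz MINLPs with an Optimal Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed-integer problems with $p$ nonlinear equations whose functions are accessible only through evaluations and known Lipschitz constants. Grübel, Krug, Schmidt, and Wollner solve such problems to tolerance $\varepsilon$ by repeatedly solving and refining a mixed-integer linear relaxation. Their iteration bound is of order at least $\sum_i\varepsilon^{-l_i}$, where $l_i$ is the number of arguments of the $i$th function. Under the same assumptions, we give a method that needs $O(\log^2(1/\varepsilon))$ iterations, each consisting of one lexicographic mixed-integer linear problem and one batch of evaluations. On every instance, it splits only $O(p)$ times as many boxes as the smallest dyadic relaxation that certifies a result. If the evaluations may exceed this benchmark by a large factor $\Lambda$, the iteration bound becomes asymptotically $\sum_i(l_i\log_\Lambda(1/\varepsilon))^2$. We prove that this is optimal among all deterministic methods, including the leading constant. We also determine the exact worst-case exponent of the original method.

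**Key words.** Mixed-integer nonlinear optimization, Lipschitz optimization, iteration bounds, adaptivity, lower bounds.

## 1. Introduction

Many mixed-integer nonlinear problems (MINLPs) contain functions for which no formula is available. Examples are solution operators of differential equations, outputs of simulation codes, and optimal-value functions of lower-level problems. If Lipschitz constants are known, one can still solve such problems globally by alternating between a mixed-integer linear problem (MIP) and new function evaluations. Evaluations of the same iteration can run in parallel, whereas every iteration has to wait for the previous one. This makes the number of iterations a basic measure of cost.

Grübel, Krug, Schmidt, and Wollner [7] develop such a method for multivariate nonlinearities. They prove that it terminates after $O(\sum_i\varepsilon^{-\bar\alpha_i})$ iterations. Here, $\bar\alpha_i$ depends on a splitting parameter and is at least the number $l_i$ of arguments of the $i$th function. One could avoid all iterating by starting with a fine grid, but this wastes evaluations on every instance for which a small relaxation suffices. A meaningful improvement must therefore reduce the iterations while keeping the relaxation small on each instance.

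After fixing the notation in Section 2, we make three contributions. First, Section 3 presents a method with $O(\log^2(1/\varepsilon))$ iterations. Its number of splits is within a factor $O(p)$ of that of the smallest conclusive dyadic relaxation, and a parameter trades this factor against the number of iterations. Second, Section 4 shows that the trade-off is asymptotically optimal, even among deterministic methods that use neither boxes nor MIPs. Third, Section 5 replaces $\bar\alpha_i$ with the exact exponent for the unchanged method of [7]. The MIP in one of our iterations consists of several copies of the master problem of [7]. Our results concern iterations and evaluations, and we do not claim a reduction of the total MIP solution time.

The method of [7] extends those of Schmidt, Sirvent, and Wollner [13, 14], and Göß et al. [6] generalize [14] further. The iteration bounds in this line of work grow like a power of the reciprocal accuracy. For a Lipschitz objective without black-box constraints, instance-dependent bounds on sequential evaluations are given in [1, 8, 15]. Few rounds of queries have been studied for Lipschitz bandits [5], local search [3], and explorable uncertainty [4]. We are not aware of an earlier occurrence of the trade-off proved here.

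Several of our tools are classical. Karp and Zhang [9] observe that a step of parallel best-first search either does only useful work or reduces the remaining depth. We combine this with the disjoint-edge argument for vertex covers, see, e.g., [2], and add a rank-dependent refinement depth and a schedule for the batch sizes. Our lower bound combines resisting oracles [11], whose use in rounds is illustrated by [3], with pointer chasing [12]. The exponent in Section 5 solves an equation of Moran type [10].

## 2. Problem Definition

The problem under consideration is
$$
\min_x\ c^\top x\quad\text{s.t.}\quad x\in P,\qquad f_i(x_{I_i})=x_{r_i},\quad i\in[p]:=\{1,\dots,p\}, \tag{1}
$$
where $P=\{x\in\mathbb R^n\times\mathbb Z^m: Ax\ge b,\ \underline x\le x\le\bar x\}$ has finite bounds. We have $I_i\subset[n]$, $r_i\in[n]\setminus I_i$, $l_i:=|I_i|$, and $l:=\max_i l_i$. By copying variables, we can take the sets $I_i\cup\{r_i\}$ to be pairwise disjoint. Let $B_i^0$ be the bounding box of $x_{I_i}$, which has nonempty interior once fixed arguments are removed. On $B_i^0$, the function $f_i$ has the known Lipschitz constant $L_i$ with respect to some norm. Diameters are measured in this norm.

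A point $x\in P$ is *$\varepsilon$-feasible* if $|f_i(x_{I_i})-x_{r_i}|\le\varepsilon$ for all $i$. A method *solves* (1) if it correctly reports infeasibility or returns an $\varepsilon$-feasible point whose objective value is at most the optimal value of (1). This is the guarantee that the method of [7] delivers. Infeasible problems have the value $+\infty$. We write $t_+=\max\{t,0\}$ and $\ln^+t=\ln\max\{t,1\}$.

As in [7], the graph of $f_i$ over a box $B\subseteq B_i^0$ with center $\operatorname{mid}B$ is enclosed in
$$
\Omega_i(B):=\{(u,y):u\in B,\ |y-f_i(\operatorname{mid}B)|\le\tfrac12L_i\operatorname{diam}B\}.
$$
In particular,
$$
|f_i(u)-y|\le L_i\operatorname{diam}B\quad\text{for all }(u,y)\in\Omega_i(B). \tag{2}
$$
We set $R_i:=L_i\operatorname{diam}(B_i^0)/\varepsilon$ and assume $R_i>1$, since otherwise $\Omega_i(B_i^0)$ needs no refinement and can be made a part of $P$.

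A *relaxation* $\mathcal X=(\mathcal X_1,\dots,\mathcal X_p)$ consists of a partition of each $B_i^0$ into closed boxes with disjoint interiors. Boxes for different $i$ are regarded as different. The *master problem* is
$$
v(\mathcal X):=\min\Big\{c^\top x:\ x\in P,\ (x_{I_i},x_{r_i})\in\bigcup_{B\in\mathcal X_i}\Omega_i(B),\ i\in[p]\Big\}.
$$

The *original method* [7, Algorithm 1] has a parameter $\lambda\in(0,1/2]$ and starts with $\mathcal X_i=\{B_i^0\}$. It stops if the master problem is infeasible or if the computed solution $x$ is $\varepsilon$-feasible. Otherwise, for every constraint violated by more than $\varepsilon$, it splits the box $[\underline w,\bar w]$ chosen by the master problem into $2^{l_i}$ boxes. The splitting point $u$ minimizes the Euclidean distance from $(u,f_i(u))$ to $(x_{I_i},x_{r_i})$ subject to
$$
(1-\lambda)\underline w+\lambda\bar w\le u\le\lambda\underline w+(1-\lambda)\bar w. \tag{3}
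$$
The iteration bound of [7, Theorem 3.7] is of order
$$
\sum_{i\in[p]}R_i^{\bar\alpha_i},\qquad \bar\alpha_i=\frac{l_i}{\log_2(1/(1-\lambda))}\ge l_i. \tag{4}
$$

## 3. The Algorithm

Our method extracts a ranked list of solutions from the current relaxation and refines all their boxes at once. Solutions at the top of the list are refined by several levels. The length of the list follows a schedule that is fixed in advance.

### 3.1. Construction of the Relaxations

All boxes are split at their centers. The boxes obtained from $B_i^0$ in this way are called *dyadic*, and $B_i^0$ has depth $0$. Let
$$
S_i:=\lceil\log_2R_i\rceil,\qquad G_i:=2^{l_iS_i}.
$$
The $G_i$ boxes of depth $S_i$ are *terminal*. They satisfy $L_i\operatorname{diam}B\le\varepsilon$. A relaxation is *dyadic* if it arises by splitting nonterminal dyadic boxes, and $N(\mathcal X)$ denotes the total number of these splits.

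**Lemma 3.1.** *If $B'\subseteq B$ are dyadic boxes, then $\Omega_i(B')\subseteq\Omega_i(B)$.*

*Proof.* It suffices to consider a child $B'$ of $B$. Its diameter is $\frac12\operatorname{diam}B$, and the two centers have distance at most $\frac14\operatorname{diam}B$. The triangle inequality gives the claim. ∎

For a *tuple* $\mathbf B=(B_1,\dots,B_p)$ of dyadic boxes, let
$$
v(\mathbf B):=\min\{c^\top x:x\in P,\ (x_{I_i},x_{r_i})\in\Omega_i(B_i),\ i\in[p]\}. \tag{5}
$$
The tuple is *feasible* if $v(\mathbf B)<\infty$, *terminal* if all its boxes are terminal, and a tuple *of* $\mathcal X$ if $B_i\in\mathcal X_i$ for all $i$. Its *key* is the vector formed by $v(\mathbf B)$ followed by the lower corners of $B_1,\dots,B_p$. We order feasible tuples lexicographically by their keys. Different tuples of one relaxation have different keys. An *ancestor* of $\mathbf B$ is a tuple $\mathbf B'$ with $B_i'\supseteq B_i$ for all $i$. By Lemma 3.1, passing to an ancestor preserves feasibility and does not increase the key.

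A dyadic relaxation is *conclusive* if it has no feasible tuple or if its first feasible tuple is terminal. In the former case, (1) is infeasible. In the latter case, a minimizer of (5) for this tuple is optimal for the master problem and $\varepsilon$-feasible by (2). Either way, (1) is solved. Since the full grid is conclusive, the benchmark
$$
N^*:=\min\{N(\mathcal Y):\mathcal Y\text{ is a conclusive dyadic relaxation}\}
$$
is finite. It counts the splits that are needed if the functions are known in advance.

### 3.2. Construction of the Selection Problem

The *selection* of $\mathcal X$ with budget $\beta\ge1$ is the following sequence $\mathbf B^1,\mathbf B^2,\dots$. For $t=1,\dots,\lceil\beta\rceil$, we let $\mathbf B^t$ be the first feasible tuple of $\mathcal X$ that shares no nonterminal box with $\mathbf B^1,\dots,\mathbf B^{t-1}$. The sequence ends early if there is no such tuple.

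**Lemma 3.2.** *The selection can be obtained from one MIP with a lexicographic objective that contains $\lceil\beta\rceil$ copies of the master problem.*

*Proof.* For each $t$, take variables $x^t\in P$ and binaries $y^t$ and $z_B^t$ with $\sum_{B\in\mathcal X_i}z_B^t=y^t$ for all $i$. Big-$M$ constraints ensure that $z_B^t=1$ implies $(x^t_{I_i},x^t_{r_i})\in\Omega_i(B)$. Require $\sum_tz_B^t\le1$ for every nonterminal $B$.

Minimize first $-y^1$, then $c^\top x^1$, then the chosen lower corners, which are linear in $z^1$. Continue in the same way for $t=2,3,\dots$. Later copies can be switched off by $y^t=0$, so they do not restrict earlier ones. Hence, the copies with $y^t=1$ form the selection. If $P=\emptyset$, the MIP is infeasible and the selection is empty. ∎

Alternatively, one can re-solve the master problem with the nonterminal boxes of earlier tuples switched off. This needs no new evaluations either.

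### 3.3. Formal Statement and Analysis of the Algorithm

Let $\Gamma\ge4$ be a parameter, and set
$$
a_i:=\lceil\log_\Gamma G_i\rceil,\qquad a:=\max_ia_i,\qquad T_j:=9p+2\sum_{i\in[p]}(a_i-j)_+,\quad j=0,1,\dots
$$
Note that $T_j-2p\le T_{j+1}\le T_j$. The budgets $\beta_k$ and weights $w_{kt}$ are given by
$$
g_0:=0,\qquad g_{k+1}:=g_k+\frac1{T_{\lfloor g_k\rfloor}},\qquad\beta_k:=\Gamma^{g_k},\qquad w_{kt}:=\min\Big\{3\Gamma,\frac{\beta_k}t\Big\}.
$$
Thus, it takes $T_j$ iterations to raise the budget from $\Gamma^j$ to $\Gamma^{j+1}$.

> **Algorithm 1.** Set $\mathcal X_i=\{B_i^0\}$ for all $i$. For $k=1,2,\dots$:
>
> 1. Evaluate the functions at the centers of all new boxes of $\mathcal X$.
> 2. Compute the selection $\mathbf B^1,\mathbf B^2,\dots$ of $\mathcal X$ with budget $\beta_k$.
> 3. If it is empty, return "infeasible". If $\mathbf B^1$ is terminal, return a minimizer of (5) for $\mathbf B^1$.
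> 4. For every $t$ and every nonterminal box $B_i^t$ of $\mathbf B^t$, let $d\ge1$ be the least integer with $2^{l_id}\ge w_{kt}$. Refine $B_i^t$ uniformly by $d$ levels, stopping at terminal boxes.
> 5. As long as some $\mathcal X_i$ contains a nonterminal box whose depth $d$ satisfies $2^{l_id}<\beta_k$, split this box.

We write $\mathcal X^k$ for the relaxation at the start of iteration $k$. The method stops exactly when $\mathcal X^k$ is conclusive. Steps 4 and 5 use no new function values, so every iteration has a single batch of evaluations.

**Theorem 3.3.** *Algorithm 1 solves Problem (1) in at most*
$$
1+\sum_{i\in[p]}a_i^2+10\,p\,a
$$
*iterations.*

*Proof.* We have $g_k=a$ for $k=\sum_{j<a}T_j=9pa+\sum_ia_i(a_i+1)$. In this iteration, $\beta_k\ge G_i$ holds for all $i$, and Step 5 leaves only terminal boxes. The next relaxation is conclusive. ∎

The main task is to show that the method stops before the budgets become wasteful. We begin with the cost of one iteration.

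**Lemma 3.4.** *Iteration $k$ makes at most $8p\beta_k\ln\Gamma$ splits.*

*Proof.* Refining a box by $d$ levels takes at most $2\cdot2^{l_i(d-1)}$ splits. In Step 4, this is at most $2w_{kt}$ if $d\ge2$, by the minimality of $d$. If $d=1$, there is one split, and $1\le2w_{kt}$ because $t\le\lceil\beta_k\rceil\le2\beta_k$. Hence, Step 4 makes at most
$$
2p\int_0^{2\beta_k}\min\{3\Gamma,\beta_k/t\}\,dt=2p\beta_k(1+\ln(6\Gamma))
$$
splits. Step 5 makes at most $2\beta_k$ splits for each $i$. Finally, $2+\ln6\le3\ln\Gamma$. ∎

Now fix a dyadic relaxation $\mathcal Y$ for comparison. A *critical family* for $\mathcal Y$ is a set of feasible tuples, called *critical*, with the following properties.

- **(C1)** Every critical tuple contains a box that is split in the construction of $\mathcal Y$.
- **(C2)** Every ancestor of a critical tuple is critical.
- **(C3)** Every feasible tuple with a smaller key than a critical tuple is critical.

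An iteration $k$ is *critical* if $\mathcal X^k$ has a critical tuple. By (C2), the critical iterations form an initial segment $1,\dots,k_1$. By (C3), the critical tuples in the selection of such an iteration are $\mathbf B^1,\dots,\mathbf B^{M_k}$ for some $M_k\ge1$. By (C1), they are not terminal, so the method does not stop in a critical iteration.

To measure progress, let $\phi(B):=\ln(3\Gamma G_i2^{-l_id})$ for a nonterminal box $B\subseteq B_i^0$ of depth $d$, and let $\phi(B):=0$ for a terminal box. For $k\le k_1$, let $\Phi_k\ge0$ be the maximum of $\sum_i\phi(B_i)$ over all critical tuples of $\mathcal X^k$.

**Lemma 3.5.** *We have $\sum_{k\le k_1}M_k\le N(\mathcal Y)$ and*
$$
\Phi_{k+1}\le\Phi_k-\ln\min\{3\Gamma,\beta_k/M_k\}\quad\text{for }k<k_1. \tag{6}
$$

*Proof.* Charge every selected critical tuple to a box given by (C1). This box is nonterminal. It therefore occurs in no other tuple of the same selection, and Step 4 removes it from the relaxation. Thus, no box is charged twice, which proves the first claim.

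Refinement never increases $\phi$. In Step 4, the descendants of $B_i^t$ lose at least $\ln w_{kt}$ against $\phi(B_i^t)$. Indeed, either $d$ full levels are added, or the descendants are terminal and the loss is at least $\ln(3\Gamma)$.

If $M_k=\lceil\beta_k\rceil$, the logarithm in (6) is nonpositive, and (6) follows from (C2). If $M_k<\lceil\beta_k\rceil$, every critical tuple of $\mathcal X^k$ shares a nonterminal box with one of $\mathbf B^1,\dots,\mathbf B^{M_k}$. Otherwise, $\mathbf B^{M_k+1}$ would exist and be critical. The shared box is refined with a weight of at least $\min\{3\Gamma,\beta_k/M_k\}$. Since every critical tuple of $\mathcal X^{k+1}$ has a critical ancestor in $\mathcal X^k$, we obtain (6). ∎

**Lemma 3.6.** *We have $\sum_{k=1}^{k_1}\beta_k\le2\Gamma N(\mathcal Y)$.*

*Proof.* Write $N=N(\mathcal Y)$. Lemma 3.5 gives $k_1\le N$, which settles the case $g_{k_1}\le1$. Otherwise, choose the integer $j\ge0$ with $g_{k_1}\in(j+1,j+2]$, and set
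$$
T:=T_{j+1},\qquad k_0:=k_1-T,\qquad\mu:=\beta_{k_1}/\Gamma.
$$
All increments of $g$ up to index $k_1$ are at most $1/T$. Hence, $k_0\ge1$ and $g_{k_0}\ge g_{k_1}-1>j$. All increments after $k_0$ are at least $1/T_j$, so
$$
\Gamma^{t/T_j}\le\beta_{k_0+t}/\mu\le\Gamma\quad\text{for }1\le t\le T-1. \tag{7}
$$
After Step 5 of iteration $k_0$, every nonterminal box of $\mathcal X_i$ has a depth $d$ with $2^{l_id}\ge\Gamma^j$. Since $3\Gamma\le\Gamma^2$, it follows that
$$
\Phi_{k_0+1}\le F\ln\Gamma,\qquad F:=2p+\sum_i(a_i-j)_+. \tag{8}
$$
For $k_0<k<k_1$, we have
$$
\ln\min\{3\Gamma,\beta_k/M_k\}\ge\ln(\beta_k/\mu)+1-M_k/\mu. \tag{9}
$$
Indeed, the right-hand side is at most $\ln(3\Gamma)$ by (7), and it is at most $\ln(\beta_k/M_k)$ because $\ln s\le s-1$. Moreover, $T^2\ge2TT_j-T_j^2$ and $T_j-2p\le T\le T_j$ give
$$
\sum_{t=1}^{T-1}\frac t{T_j}=\frac{T^2-T}{2T_j}\ge T-\frac{T_j}2-\frac12\ge\frac{T_j}2-2p-\frac12\ge F.
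$$
We sum (6) over $k_0<k<k_1$ and use (7)–(9) and $\sum_kM_k\le N$. This yields $0\le\Phi_{k_1}\le N/\mu-(T-1)$, that is,
$$
(T-1)\beta_{k_1}\le\Gamma N. \tag{10}
$$

For an integer $r\ge0$, at most $T_{(j-r)_+}\le T+2p(r+1)$ indices satisfy $g_k\in(g_{k_1}-r-1,g_{k_1}-r]$. Each of them has $\beta_k\le4^{-r}\beta_{k_1}$. Using $T\ge9p$, we obtain
$$
\sum_{k=1}^{k_1}\beta_k\le\beta_{k_1}\Big(\frac{4T}3+\frac{32p}9\Big)\le2(T-1)\beta_{k_1}.
$$
Together with (10), this proves the lemma. ∎

**Theorem 3.7.** *Let $C:=16\,p\,\Gamma\ln\Gamma$. On every instance, Algorithm 1 has the following properties.*

1. *It makes at most $CN^*$ splits and thus at most $p+2^lCN^*$ evaluations.*
2. *For every dyadic relaxation $\mathcal Y$, its master problem reaches a value of at least $v(\mathcal Y)$ after at most $CN(\mathcal Y)$ splits.*

*Proof.* By Lemmas 3.4 and 3.6, the critical iterations of any critical family for $\mathcal Y$ make at most $CN(\mathcal Y)$ splits. It remains to choose the families. For (C1), we use that a tuple has an ancestor among the tuples of $\mathcal Y$ if none of its boxes is split in $\mathcal Y$.

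For the second claim, call $\mathbf B$ critical if $v(\mathbf B)<v(\mathcal Y)$. Then (C2) and (C3) hold. No tuple of $\mathcal Y$ is critical, which gives (C1). In the first noncritical iteration, we have $v(\mathcal X^k)\ge v(\mathcal Y)$.

For the first claim, let $\mathcal Y$ be conclusive with $N(\mathcal Y)=N^*$. If $v(\mathcal Y)=\infty$, the second claim applies. Otherwise, let $\mathbf B^*$ be the first feasible tuple of $\mathcal Y$. Call a feasible tuple critical if it differs from $\mathbf B^*$ and its key is at most that of $\mathbf B^*$. Property (C3) is clear. Property (C2) holds because the terminal tuple $\mathbf B^*$ is an ancestor only of itself. Again, no tuple of $\mathcal Y$ is critical, which gives (C1).

If $\mathcal X^k$ has no critical tuple, the ancestor of $\mathbf B^*$ in $\mathcal X^k$ must be $\mathbf B^*$ itself, and all other feasible tuples of $\mathcal X^k$ have larger keys. Hence, the method stops in the first noncritical iteration. ∎

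**Remark 3.8.** For $\Gamma=4$, we obtain $O(pl^2\max_iS_i^2)$ iterations and at most $89\,pN^*$ splits. For $\lambda=1/2$, all relaxations of the original method are dyadic by (2). Hence, Algorithm 1 reaches every lower bound found by that method with at most $89p$ times as many splits. The original method may, however, hit an $\varepsilon$-feasible point before its relaxation is conclusive. The benchmark $N^*$ does not account for such early stops.

## 4. Optimality of the Iteration Bound

Fix $p$, $l_i$, and $S_i$, and consider all instances with these parameters. A *deterministic method* knows all data except for the functions. In each *round*, it chooses a finite nonempty set of queries $(i,u)$ based on the earlier answers and receives the values $f_i(u)$. Computations between rounds are free. The method has *overhead* $\Lambda\ge1$ if it solves every instance with at most $\Lambda(N^*+1)$ queries. Let $K^*(\Lambda)$ be the least worst-case number of rounds of such a method, and set $H:=\sum_i\ln G_i$.

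**Theorem 4.1.** *Let $H\ge1$ and $D:=\lceil3\cdot40^l\Lambda H^3\rceil$. For every $y\ge1$,*
$$
K^*(\Lambda)\ge\frac{\sum_i\big(\ln^+(G_i/D^5)\big)^2}{(2+\ln y)^2}-\frac{3\cdot40^l\Lambda H^2}y.
$$

The proof needs a longer construction, which is given in the appendix. Together with the results of Section 3, the theorem determines $K^*$.

**Theorem 4.2.** *Fix $p$ and $l_1,\dots,l_p$, and let $H\to\infty$.*

1. *For every fixed $\Lambda\ge89\cdot2^lp$, we have $K^*(\Lambda)=\Theta\big(\sum_i(\ln G_i)^2\big)$.*
2. *If $\Lambda\to\infty$ and $\ln\Lambda=o(H)$, then*
$$
K^*(\Lambda)=(1+o(1))\sum_{i\in[p]}(\log_\Lambda G_i)^2.
$$

*In both cases, Algorithm 1 attains the bound.*

*Proof.* Algorithm 1 uses one round per iteration, and it has overhead $2^{l+4}p\Gamma\ln\Gamma$ by Theorem 3.7. Take $\Gamma=4$ in the first case and $\Gamma=\Lambda/(2^{l+4}p\ln\Lambda)$ in the second. In the second case, $\ln\Gamma=(1-o(1))\ln\Lambda$ and $a\to\infty$. Both upper bounds now follow from Theorem 3.3.

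Let $W:=\sum_i(\ln G_i)^2$, so that $H^2\le pW$. In both cases, $\ln D=o(H)$, and Theorem 4.1 gives
$$
K^*(\Lambda)\ge W\Big(\frac{1-o(1)}{(2+\ln y)^2}-\frac{3\cdot40^lp\Lambda}y\Big).
$$
Choose a sufficiently large constant $y$ in the first case and $y=\Lambda(\ln\Lambda)^3$ in the second. ∎

**Remark 4.3.** Fix the numbers $L_i\operatorname{diam}B_i^0$, and let $\Lambda=\varepsilon^{-\eta}$ with $\eta\in(0,1]$. For small $\varepsilon$, the second choice of $\Gamma$ gives at most $\sum_i(l_i/\eta)^2+O(pl/\eta)$ iterations, independently of $\varepsilon$. Theorem 4.1 with $y=\Lambda H^3$ shows that $\sum_i(l_i/\eta-5)_+^2-o(1)$ rounds are necessary.

## 5. The Exact Exponent of the Original Method

We now return to the method of [7]. Let $\alpha_i\ge1$ be the unique solution of
$$
2^{l_i-1}\big(\lambda^{\alpha_i}+(1-\lambda)^{\alpha_i}\big)=1.
$$
Since $2^{l_i}(1-\lambda)^{\bar\alpha_i}=1$, we have $\alpha_i<\bar\alpha_i$ for all $\lambda<1/2$.

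**Theorem 5.1.** *The original method stops after at most $1+\sum_i\kappa_iR_i^{\alpha_i}$ iterations, where $\kappa_i=1/\lambda$ if $l_i=1$ and $\kappa_i=2l_i$ otherwise. For all $p$, $l_i$, $R_i$, and $\lambda$, there is an instance on which it needs at least $\sum_i2^{-l_i}(R_i/4)^{\alpha_i}-p$ iterations.*

*Proof.* Fix $i$, and let $t_\nu(B)$ be the $\nu$th side length of a box $B$ divided by that of $B_i^0$. By (3), a split divides this side in a ratio $\tau:(1-\tau)$ with $\tau\in[\lambda,1-\lambda]$. Convexity gives
$$
\sum_{B'\text{ child of }B}t_\nu(B')^{\alpha_i}=2^{l_i-1}\big(\tau^{\alpha_i}+(1-\tau)^{\alpha_i}\big)t_\nu(B)^{\alpha_i}\le t_\nu(B)^{\alpha_i}. \tag{11}
$$
Hence, $\sum_Bt_\nu(B)^{\alpha_i}\le1$ for every set of generated boxes with disjoint interiors. Moreover, $\operatorname{diam}B\le\max_\nu t_\nu(B)\operatorname{diam}B_i^0$. By (2), every box that is split thus satisfies $t_\nu(B)>1/R_i$ for some $\nu$.

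Let $l_i\ge2$. At any time, the generated boxes with $t_\nu>1/R_i$ form a tree with fewer than $R_i^{\alpha_i}$ leaves. Each inner node has at least $2^{l_i-1}\ge2$ children in this tree, so there are fewer than $2R_i^{\alpha_i}$ nodes. Summing over $\nu$ bounds the splits by $2l_iR_i^{\alpha_i}$. If $l_i=1$, then $\alpha_i=1$, and all generated intervals have $t_1>\lambda/R_i$. This bounds the splits by $R_i/\lambda$. Every iteration but the last makes a split, which proves the upper bound.

For the lower bound, use the maximum norm, $\varepsilon=L_i=1$, $B_i^0=[0,R_i]^{l_i}$, and $f_i\equiv0$. Add binaries $z_i$ with $\sum_iz_i=1$ and $x_{r_i}=2z_i$, and minimize the sum of all entries of $x_{I_1},\dots,x_{I_p}$. Every master solution violates exactly one constraint, by $2$, and lies at the lower corner of the chosen box. Thus, each iteration but the last makes exactly one split, with $\tau=\lambda$ in all coordinates, and (11) is an equality.

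The method stops only if the master problem is infeasible, which requires all diameters to be less than $4$. Then $t_1(B)<4/R_i$ for all $B\in\mathcal X_i$, while $\sum_{B\in\mathcal X_i}t_1(B)^{\alpha_i}=1$. Hence, $|\mathcal X_i|>(R_i/4)^{\alpha_i}$. Each split adds $2^{l_i}-1$ boxes, and the claim follows. ∎

For $l_i=2$ and the parameters tested on gas networks in [7], the exponents are as follows.

| $\lambda$ | 0.125 | 0.25 | 0.375 | 0.5 |
|---|---|---|---|---|
| $\bar\alpha_i$ from (4) | 10.38 | 4.82 | 2.95 | 2 |
| exact exponent $\alpha_i$ | 5.19 | 2.60 | 2.10 | 2 |

## 6. Conclusion

The successive linear relaxation method of [7] needs a power of $1/\varepsilon$ iterations in the worst case, and we determined this power. Refining a ranked selection of master solutions lowers the count to $O(\log^2(1/\varepsilon))$, while the number of splits stays within a factor $O(p)$ of the benchmark $N^*$. No deterministic method has an asymptotically better trade-off.

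Three questions remain. First, our lower bound does not cover randomized methods. Second, the analysis relies on exact evaluations. Third, we have not tested Algorithm 1 numerically, and its practical value will depend on how the cost of the selection problem compares with that of an evaluation.

## Appendix A. Proof of Theorem 4.1

We construct many independent search problems, called *chains*, whose objective values are $1,2,\dots$. As long as chain $j$ may contain a feasible point, $N^*$ may be as small as $O(jH)$, which limits the number of queries. The proof compares this limit with the effort needed to finish all chains.

Use the maximum norm, $\varepsilon=L_i=1$, and $B_i^0=[0,2^{S_i}]^{l_i}$. Terminal boxes are then unit cubes, and $B_i^0$ has volume $G_i$. Assume $G_1\ge\dots\ge G_p$, and set
$$
X_i:=G_i/D^5,\qquad E:=3\cdot10^l\Lambda H.
$$
We may assume $X_1>1$, since the theorem is trivial otherwise. The chains are $j=1,\dots,\lfloor X_1\rfloor$. Chain $j$ has the *stages* $i=1,\dots,p_j$, where $p_j:=\max\{i:j\le X_i\}$. For a cube $Q$, let $\frac12Q$ be the concentric cube with half the side length.

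**The linear data.** For every stage $i$ of chain $j$ and every $d\in[D]$, choose a dyadic cube $C_{ijd}\subseteq B_i^0$ of the largest volume not exceeding $G_i/(D^2j)$. For fixed $i$, these *cells* have a total volume of at most $G_i(1+\ln X_i)/D\le G_i$. Placing them in order of decreasing size, we can make their interiors disjoint. The *core* $\frac12C_{ijd}$ satisfies
$$
\operatorname{vol}(\tfrac12C_{ijd})\ge\frac{G_i}{4^lD^2j}\ge D^2\frac{X_i}j\ge D^2. \tag{12}
$$

We call the elements of $(10\mathbb Z)^{l_i}$ *lattice points* and those of $(5+10\mathbb Z)^{l_i}$ *shifted points*. Fix a map $\pi_i$ from the lattice points onto $[D]$ that has period $10\lceil D^{1/l_i}\rceil$ in every coordinate. If $\operatorname{vol}Q\ge D^2$, then $\frac12Q$ has side length at least $20D^{1/l_i}$. Thus, $\frac12Q$ contains a shifted point and a lattice point for each value of $\pi_i$.

A *candidate* of chain $j$ is a vector $(j,u_1,\dots,u_p)$ with the following properties. For $i\le p_j$, the entry $u_i$ is a lattice point of $\frac12C_{i,j,d_i}$, where $d_1=1$ and $d_{i+1}=\pi_i(u_i)$. For $i>p_j$, we have $u_i=0$. The set $P$ has one binary variable per candidate, and these variables sum to one. Linear equations impose $x_{I_i}=u_i$ for the chosen candidate as well as $x_{r_i}=0$. The objective value is $j$.

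**The functions.** Initially, $f_i$ vanishes outside the cells. On a cell $C$ whose core has side length $s$, let $f_i(u)=\min\{s/4,\operatorname{dist}(u,\partial C)\}$. This function is $1$-Lipschitz, equals $s/4$ on the core, and vanishes at the origin.

Suppose that $f_i=s/4$ on a cube $Q$ of side length $s$, and let $Q'\subseteq\frac12Q$ be a cube of side length $s'\ge0$. To *lower $f_i$ from $Q$ to $Q'$* means to redefine
$$
f_i(u):=\min\{s/4,\ s'/4+\operatorname{dist}(u,Q')\},\qquad u\in Q.
$$
This changes $f_i$ only in the interior of $Q$, preserves the Lipschitz constant, and gives $f_i=s'/4$ on $Q'$. For $u\in Q$ and $z\in Q'$, we have $\|u-z\|\le\min\{s,s'+\operatorname{dist}(u,Q')\}\le4f_i(u)$. Consequently, if successive lowerings lead from a core to a single point $z$, its *apex*, then
$$
f_i(z)=0,\qquad f_i(u)\ge\|u-z\|/4\quad\text{for all }u\text{ in this core}. \tag{13}
$$

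**The adversary.** Fix a deterministic method with overhead $\Lambda$. Every chain is *open* or *closed*. An open chain has a current stage $i$ and an *active cube* $Q$. This cube has volume at least $D^2$, its interior contains no earlier query of $f_i$, and $f_i$ equals a quarter of its side length on it. Initially, every chain $j$ is open, in stage $1$, with $Q=\frac12C_{1,j,1}$.

If chain $j$ is open at the start of round $k$, let $m_{kj}$ be the number of queries $(i,u)$ of this round with $u$ in the interior of some cell $C_{ijd}$, for any stage $i$. Otherwise, let $m_{kj}=0$. After seeing the queries, the adversary applies the first applicable rule below to every open chain $j$.

1. If $\sum_{k'\le k}m_{k'j}\ge D$, lower $f_i$ from $Q$ to a shifted point and close the chain.
2. If $m_{kj}=0$, do nothing.
3. If $\operatorname{vol}Q\ge4^lm_{kj}D^2$, divide $\frac12Q$ into $(\lfloor m_{kj}^{1/l_i}\rfloor+1)^{l_i}$ congruent cubes. One of them, $Q'$, has no query in its interior, and $\operatorname{vol}Q'\ge\operatorname{vol}Q/(4^lm_{kj})$. Lower $f_i$ from $Q$ to $Q'$ and make $Q'$ active.
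4. Otherwise, end the stage. If $i=p_j$, lower $f_i$ from $Q$ to a shifted point and close the chain. If $i<p_j$, choose $d$ such that the interior of $C_{i+1,j,d}$ contains no query of rounds $1,\dots,k$. This is possible because Rule 1 does not apply. Lower $f_i$ from $Q$ to a lattice point $z$ with $\pi_i(z)=d$, and start stage $i+1$ with the active cube $\frac12C_{i+1,j,d}$.

The adversary then answers with the current functions. The rules preserve all earlier answers and the stated properties of active cubes. Let $q_k\ge1$ be the number of queries in round $k$, and let $\sigma_k:=q_1+\dots+q_k$.

**Lemma A.1.** *If chain $j$ is open after $k-1$ rounds, then the method performs round $k$, and $\sigma_k\le Ej$.*

*Proof.* We complete the functions in two ways that agree with all answers so far. In the first completion, every open chain is closed at a shifted point. In the second, this is done for all open chains except $j$. The remaining stages of chain $j$ are ended as in Rule 4, but its last apex is chosen to be a lattice point. The required unqueried cells exist because chain $j$ has received fewer than $D$ queries. The apexes of chain $j$ then define a feasible candidate $x^*$.

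Consider any candidate in the first completion, or any candidate other than $x^*$ in the second. There is a first stage $i$ in which $u_i$ differs from the apex $z_i$ of its chain. Because the earlier entries agree, $u_i$ and $z_i$ lie in the same core. Their distance is at least $5$, so (13) gives
$$
f_i(u_i)\ge\|u_i-z_i\|/4>1. \tag{14}
$$
Thus, the first completion has no $\varepsilon$-feasible point, whereas the second one is feasible. No output is correct for both, and the method must continue.

We now bound $N^*$ for the second completion. Let $Z_i$ consist of the origin and the stage-$i$ apexes of the chains $1,\dots,j$. Starting from $B_i^0$, split nonterminal boxes with $\operatorname{dist}(B,Z_i)\le4\operatorname{diam}B$ until none is left. Each point of $Z_i$ accounts for at most $10^l$ splits per depth. The resulting relaxation $\mathcal Y$ therefore satisfies
$$
N(\mathcal Y)+1\le(j+1)10^l\sum_iS_i+1\le\frac{2\cdot10^lHj}{\ln2}+1\le3\cdot10^lHj.
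$$

Take a candidate other than $x^*$ with objective value at most $j$, and let $i$ be as in (14). If $(u_i,0)\in\Omega_i(B)$ for some $B\in\mathcal Y_i$, then (2) gives $\operatorname{diam}B\ge\|u_i-z_i\|/4>1$. Such a box would have been split. Hence, $x^*$ is the only optimal solution of the master problem. All boxes of $\mathcal Y_i$ that contain $x^*_{I_i}\in Z_i$ are terminal, so $\mathcal Y$ is conclusive.

On this instance, the method makes the same queries in rounds $1,\dots,k$ as against the adversary. Therefore, $\sigma_k\le\Lambda(N^*+1)\le Ej$. ∎

By the lemma, all chains are closed after finitely many rounds. Let $K\ge1$ be the round in which the last one is closed. The method needs at least $K$ rounds on the final functions. Since $\sigma_K\le EX_1\le G_1/e$, we have
$$
\sum_{k=1}^K\frac{q_k}{\sigma_k}\le1+\ln\sigma_K\le H. \tag{15}
$$

**Lemma A.2.** *Every chain $j$ satisfies*
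$$
\sum_{i\in[p]}\ln^+(X_i/j)\le\sum_{k=1}^K\Big(\ln^+(4^lm_{kj})+\frac HDm_{kj}\Big). \tag{16}
$$

*Proof.* If Rule 1 closes the chain, the right-hand side is at least $H$, which bounds the left-hand side. Otherwise, Rule 4 ends all stages $i\le p_j$. By (12), stage $i$ starts with an active volume of at least $D^2X_i/j$. Rule 3 divides this volume by at most $4^lm_{kj}$, and Rule 4 applies only if the volume is less than $4^lm_{kj}D^2$. Thus, the rounds that start in stage $i$ contribute at least $\ln(X_i/j)$. ∎

*Proof of Theorem 4.1.* We multiply (16) by $1/j$ and sum over $j$. Since $t\mapsto\ln^+(X_i/t)/t$ is nonincreasing, comparison with its integral over $[1,\infty)$ shows that the left-hand side is at least $V/2$, where $V:=\sum_i(\ln^+X_i)^2$.

By Lemma A.1, $m_{kj}>0$ implies $j\ge j_k:=\lceil\sigma_k/E\rceil$. Moreover, $\sum_jm_{kj}\le q_k$. With (15), we get
$$
\frac HD\sum_k\sum_j\frac{m_{kj}}j\le\frac{HE}D\sum_k\frac{q_k}{\sigma_k}\le\frac{EH^2}D\le1.
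$$
For the remaining terms, set $\zeta_k:=4^lEq_k/\sigma_k$ and $\rho_k:=\ln^+\zeta_k\ge\ln^+(4^lq_k/j_k)$. The inequality $\ln^+(st)\le\ln^+s+t$ for $s,t\ge0$ yields
$$
\sum_{j\ge j_k}\frac{\ln^+(4^lm_{kj})}j\le\sum_{j\ge j_k}\Big(\frac{\ln^+(4^lq_k/j)}j+\frac{m_{kj}}{q_k}\Big)\le\rho_k+\frac{\rho_k^2}2+1.
$$
In the last step, the logarithmic term for $j=j_k$ is at most $\rho_k$, and the others are bounded by an integral. Altogether,
$$
V\le2+\sum_{k=1}^K(2+2\rho_k+\rho_k^2)\le\sum_{k=1}^K(2+\rho_k)^2.
$$
For $y\ge1$, we have
$$
2+\rho_k\le(2+\ln y)\big(1+\tfrac12\ln(1+\zeta_k/y)\big)\le(2+\ln y)\sqrt{1+\zeta_k/y}.
$$
Finally, (15) gives $\sum_k\zeta_k\le4^lEH=3\cdot40^l\Lambda H^2$. Hence,
$$
V\le(2+\ln y)^2\Big(K+\frac{3\cdot40^l\Lambda H^2}y\Big),
$$
which is the claim. ∎
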